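# Limits of Analytical Barriers for Multiplayer Reach-Avoid Games in Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**—A team of pursuers guards a straight target line in a convex planar domain against slower evaders. All players have simple motion, teammates share one speed, and capture means coincidence. Against one evader, the barrier is known to consist of explicit conic arcs for any number of pursuers. We ask how far such descriptions extend when all of several evaders must be captured and assignments may change during play. For two pursuers and two evaders, we prove that the barrier lies in no finite union of algebraic hypersurfaces. For nine pursuers and six evaders, we prove that it lies in no finite union of hypersurfaces definable in an o-minimal structure. This excludes every finite formula built from polynomials, exponentials, logarithms and analytic functions restricted to compact boxes, even with implicit equations and finite-dimensional optimization. Every winning test of that kind is wrong on an open set of initial states. Both results hold in every such domain and for every speed ratio below one, whether or not a pursuer may capture more than once.

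**Index Terms**—Reach-avoid games; Barriers; Task assignment; Differential games; O-minimal structures

## I. Introduction

This paper concerns a reach-avoid (RA) game in which evaders try to cross a straight line in a convex domain and faster pursuers try to capture them first. The central object is Isaacs' barrier [1], which separates the initial states won by one team from those won by the other. Grid methods cannot compute it for many players, so explicit formulas are valuable.

Chen, Zhou and Tomlin [2] combined one-against-one outcomes by maximum matching. Yan, Shi and Zhong [3] constructed the barrier for any number of pursuers against one evader from finitely many conic arcs. They then assigned coalitions to evaders by a 0-1 program. This approach was extended to heterogeneous players in space [4], and Zhao and Ji [5] give an exact one-evader criterion in every dimension. For several evaders, Garcia *et al.* [6] obtain a closed-form value for border defense, assuming that the pursuers keep their initial assignments.

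Less is known without that assumption. Shishika, Paulos and Kumar [7] show in perimeter defense that overlapping assignments, resolved during play, can outperform fixed ones. Our constructions also use postponed assignments. Hu, Bui and Chen [8] solve a two-attacker subgame numerically, and Breakwell and Hagedorn [9] found curved optimal paths in the successive capture of two evaders. The NP-hardness result in [4] concerns growing teams. These works leave open whether each fixed team size has an analytical barrier.

In optimal control, reachable sets and distance spheres that fail to be subanalytic are known [10], [11]. Those examples rely on richer dynamics. Here every player has simple motion and there are no obstacles. To our knowledge, no such obstruction has been proved for RA games of this kind.

The contributions are the following. First, algebraic barriers already fail for two pursuers and two evaders (Theorem 1). Second, for nine pursuers and six evaders, no o-minimal structure describes the barrier (Theorem 2). In that example, two evaders take turns maintaining a threat. The number of turns is unbounded, and a scaling limit of a slice of the barrier is the graph of
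$$\Theta(u)=u+f(u)+f(f(u))+\cdots,\qquad f(u)=\max\{u^3-u,0\},\tag{1}$$
on $1<u<\sqrt2$. This graph has infinitely many corners. Both results concern exact descriptions and do not limit approximation.

Section II states the problem, and Section III develops the tools. Sections IV and V prove the two theorems. Section VI illustrates the threshold, and Section VII concludes.

## II. Problem Statement

### A. Multiplayer Reach-Avoid Games

A chord $\mathcal T$ of a bounded convex domain $\Omega\subset\mathbb R^2$ divides it into two parts with nonempty interiors. Place $\mathcal T$ on the horizontal axis, with the play region below it and the target region above it. There are $N_p$ pursuers and $N_e$ evaders. Each player $K$ stays in $\Omega$ and obeys
$$\dot{\mathbf x}_K=v_K\mathbf u_K,\qquad \|\mathbf u_K\|\le1 .$$
Initial positions are distinct, and evaders start in the play region. Capture requires coincidence of positions. Our strategies use full speed, so the results also hold under the constraint $\|\mathbf u_K\|=1$ of [3].

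### B. Information Structure and Assumptions

As in [3], the pursuers declare a non-anticipative strategy, which may use the evaders' current inputs. The evaders then choose their inputs. Our evasion plans switch finitely often, at first hitting times. Against any declared strategy, they therefore define an input by induction on the switches.

**Assumption 1 (Speed Ratio).** Pursuers have $v_K=1$, and evaders have $v_K=\alpha\in(0,1)$.

**Assumption 2 (Capture Rule).** Either every pursuer may capture any number of evaders, or every pursuer may capture at most one evader of its choice.

**Definition 1 (Winning Region and Barrier).** The region $\mathcal W$ consists of the initial states from which the pursuers can guarantee to capture every evader before it enters the target region. The barrier $\mathcal B$ is the boundary of $\mathcal W$ in the state space.

Put the origin at an interior point of $\mathcal T$. Choose units so that $\Omega$ contains the disc of radius $5/(1-\alpha)$ about the origin. Let $\mathcal N$ be the open set of states in which all players lie in the open lower half-disc of radius 2. All our examples lie in $\mathcal N$.

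### C. Analytical Descriptions

A *structure* $\mathcal S$ on the real field is a family of subsets of the spaces $\mathbb R^n$, called *definable*. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. A function is definable if its graph is. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals.

We use two standard facts about o-minimal structures [12]. A definable set has finitely many connected components, each definable. A definable set with empty interior is nowhere dense.

The semialgebraic sets form an o-minimal structure. It remains o-minimal after adding the exponential and all analytic functions restricted to compact boxes [13]. One may also add antiderivatives of continuous definable functions of one variable [14]. Periodic functions on unbounded intervals and recursions of unbounded depth are not covered.

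**Definition 2 (No Description).** The game *has no $\mathcal S$-description* if both of the following hold:

1. Every definable set differs from $\mathcal W$ on a nonempty open subset of $\mathcal N$.
2. No definable set with empty interior contains $\mathcal B$.

## III. Preliminaries

### A. Thresholds and Apollonius Discs

**Lemma 1 (Threshold Extraction).** Let $\mathcal S$ be o-minimal, let $I,I'$ be open intervals, and let $\Phi:I\to I'$ be a function that is not definable. Let $\mathbf s(u,T,\varepsilon,h)$ be a semialgebraic family of states. Suppose that for each $(u,T)\in I\times I'$ off the graph of $\Phi$, for all small $\varepsilon>0$ and then all small $h>0$, the state $\mathbf s$ has a neighborhood in $\mathcal N$ that is

- contained in $\mathcal W$ if $T>\Phi(u)$;
- disjoint from $\mathcal W$ if $T<\Phi(u)$.

Then the game has no $\mathcal S$-description.

*Proof:* Suppose that a definable set $\mathcal D$ violates condition 1, and let $\mathcal D'$ be the closure of its interior. Then $\mathcal D'$ contains every open ball in $\mathcal N\cap\mathcal W$ and misses every open ball in $\mathcal N\setminus\mathcal W$. The set
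$$Y=\{(u,T)\in I\times I':\exists\varepsilon_0\,\forall\varepsilon<\varepsilon_0\,\exists h_0\,\forall h<h_0\quad \mathbf s\in\mathcal D'\},$$
with quantifiers over positive reals, is definable. Hence so is $\Phi(u)=\inf\{T:(u,T)\in Y\}$, a contradiction.

If a set $\mathcal Z$ violates condition 2, each component of $\mathcal N\setminus\overline{\mathcal Z}$ lies inside or outside $\mathcal W$. The union of the components inside violates condition 1. ∎

The next lemma is the classical parallel pursuit argument [15].

**Lemma 2 (Parallel Pursuit).** Consider a coalition and an evader in the lower half-disc of radius 2. Suppose that each point of the horizontal axis can be reached by some member strictly before the evader. Then the coalition can capture the evader in the play region.

*Proof:* For each member $P$, write $\mathbf x_E-\mathbf x_P=d\mathbf n$ with $\|\mathbf n\|=1$. Set $\dot{\mathbf x}_P=\dot{\mathbf x}_E+\beta\mathbf n$, where $\beta\ge1-\alpha$ gives unit speed. Then $\mathbf n$ is constant and $\dot d=-\beta$.

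The closed Apollonius disc has center $(\mathbf x_E-\alpha^2\mathbf x_P)/(1-\alpha^2)$ and radius $\alpha d/(1-\alpha^2)$. These discs are nested in time, because
$$\|\dot{\mathbf x}_E-\alpha^2\dot{\mathbf x}_P\|^2=\alpha^2\beta^2+(1-\alpha^2)(\|\dot{\mathbf x}_E\|^2-\alpha^2)\le\alpha^2\beta^2 .$$
So the evader stays in the intersection of the initial discs, which misses the axis.

Capture occurs within time $4/(1-\alpha)$. Each member's position is a convex combination of the two initial positions plus the evader's displacement. Its norm is thus at most $2+4\alpha/(1-\alpha)<5/(1-\alpha)$, and nobody leaves $\Omega$. ∎

### B. Key Function

We place the pursuers near one ray through the origin and the evaders near another, as in the paraxial approximation of optics. Fix $\varphi\in(0,\pi/2]$. Let $\mathbf n_K$ be the upward unit vector with horizontal component $v_K\cos\varphi$. Put
$$\kappa=\frac{1-\alpha^2\cos^2\varphi}{\alpha^2\sin^2\varphi},\qquad \mu=\kappa-1,\qquad \nu=\tfrac12h^2\sin^2\varphi,$$
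where $h>0$ is small. By the choice of $\varphi$, the number $\kappa$ can take any value in $[\alpha^{-2},\infty)$. Let $c_K=1$ for pursuers and $c_K=\kappa$ for evaders.

For $0\le t<1$, define coordinates $(Z,A)$ of player $K$ by
$$\mathbf x_K=(hZ,0)-v_K(1-t+hZ\cos\varphi+\nu A)\mathbf n_K .$$
Define the *clock* $\sigma$, the *aim* $w$ and the *profile* $\Lambda_K$ by
$$\sigma=\frac t{1-t},\qquad w=Z+(1-t)\dot Z,\qquad \Lambda_K(x,\sigma)=A+c_K(1+\sigma)(x-Z)^2 .$$
A prime denotes differentiation in $\sigma$. The earliest arrival time at $(\zeta,0)$ is
$$\tau_K(\zeta,t)=t+\|\mathbf x_K(t)-(\zeta,0)\|/v_K,$$
which is nondecreasing in $t$.

**Lemma 3 (Profiles).** Every admissible motion satisfies
$$\partial_\sigma\Lambda_K(x,\sigma)=c_K(x-w(\sigma))^2+\varpi(\sigma),\qquad \varpi\ge0 .\tag{2}$$
On a bounded clock interval, every bounded measurable aim can be followed at full speed with *waste* $\varpi=O(h^2)$. For bounded $x,Z,A,\sigma$,
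$$\tau_K(hx,t)=1+hx\cos\varphi+\nu\big(\Lambda_K(x,\sigma)+O(h)\big).\tag{3}$$

*Proof:* Resolving the velocity along and across $\mathbf n_K$ gives
$$\|\mathbf u_K\|^2=(1-\nu\dot A)^2+2\nu c_K\dot Z^2 .$$
Hence $\dot A\ge c_K\dot Z^2$. For bounded $\dot Z$, full speed is attained with $\dot A=c_K\dot Z^2+O(h^2)$. Differentiation gives (2) with $\varpi=(1-t)^2(\dot A-c_K\dot Z^2)$.

The vector $((hx,0)-\mathbf x_K)/v_K$ has component $1-t+hx\cos\varphi+\nu A$ along $\mathbf n_K$. Its squared transverse component is $2\nu c_K(x-Z)^2$. Expanding its norm gives (3). ∎

**Convention.** We specify a pursuer by an affine function $\ell$, its *line*. We specify an evader by a quadratic $e$ with leading coefficient $\mu$, its *parabola*. The actual initial profiles are $x^2+\ell(x)-\sqrt h$ and $x^2+e(x)$. We also allow each initial $Z$ and $A$ to change by at most $h$, so all conclusions hold on open sets of states.

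From now on, $\Lambda$ denotes the *ideal* profile. It starts from $x^2+\ell$ or $x^2+e$ and evolves by (2), with zero waste for the team whose strategy is being described. Apart from the pursuers' bonus $\sqrt h$, it differs from the actual profile by an affine function with coefficients $O(h)$. The parameter $h$ is always chosen last.

Say that a coalition $\mathcal C$ *blocks* $E$ at clock $\sigma$ if, for some $\tilde\sigma\le\sigma$,
$$\max_{P\in\mathcal C}\big[\Lambda_E(x,\tilde\sigma)-\Lambda_P(x,\sigma)\big]\ge0\quad\text{for all }x\in\mathbb R,\tag{4}$$
where the coefficients of these profiles are bounded independently of $h$.

**Lemma 4 (Blocking).** There is $\sigma_0>0$, depending only on $\alpha$ and $\varphi$, with the following property. For small $h$, a coalition that blocks $E$ at a clock $\sigma\le\sigma_0$ can capture $E$ in the play region.

*Proof:* Let $\tilde t\le t$ correspond to $\tilde\sigma\le\sigma$, and put $\psi_P(\zeta)=\tau_E(\zeta,\tilde t)-\tau_P(\zeta,t)$. As $t,h\to0$, this function converges uniformly on $\mathbb R$, and in $C^2$ near zero, to
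$$\sqrt{1+2\zeta\cos\varphi+\zeta^2/\alpha^2}-\sqrt{1+2\zeta\cos\varphi+\zeta^2}.$$
The limit is positive for $\zeta\ne0$, tends to infinity with $|\zeta|$, and has positive second derivative at zero. So for small $\sigma_0\le\mu/2$, each $\psi_P$ is convex on a fixed interval about zero and positive outside it.

Each difference in (4) has leading coefficient at least $\mu/2$. Choose $C$, independent of $h$, so that its values at $\pm C$ exceed both zero and its value at $0$ by at least one. By (3) and convexity, $\psi_P(\zeta)>0$ for $|\zeta|\ge hC$. For $|\zeta|\le hC$, (3), (4) and the bonus $\sqrt h$ give $\max_P\psi_P(\zeta)>0$. Since $\tau_E$ is nondecreasing in time, Lemma 2 applies. ∎

In our evasion plans, each evader $E$ follows a bounded aim until a fixed clock $S_\infty$. It then runs straight to $(hx_E,0)$. We call $x_E$ its *site* and put $\lambda_E=\Lambda_E(x_E,S_\infty)$. Note that $\Lambda_E(x_E,\cdot)$ is constant while $E$ aims at $x_E$.

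A pursuer $P$ is *late for $E$* if, at some $\sigma\le S_\infty$, the difference $\Lambda_P(x_E,\sigma)-\lambda_E$ exceeds a positive constant independent of $h$.

**Lemma 5 (Final Run).** Suppose that the sites are bounded and pairwise separated by a positive constant independent of $h$. For small $h$, no capture occurs before clock $S_\infty$, no pursuer captures two evaders, and no pursuer captures an evader for which it is late.

*Proof:* Evader $E$ is due to arrive at time $t_E=1+hx_E\cos\varphi+\nu(\lambda_E+O(h))$. If $P$ captures it at time $t_E-d$, then at all earlier times
$$\tau_P(hx_E,t)\le t_E-(1-\alpha)d .$$
Taking $t=0$ gives $d=O(h^2)$, which proves the first claim.

Captures of $E$ and $F$ thus occur at least $h|x_E-x_F|-O(h^2)$ apart in space. They occur at most $h|x_E-x_F|\cos\varphi+O(h^2)$ apart in time. One pursuer cannot make both.

Finally, $\tau_P(hx_E,t)\ge1+hx_E\cos\varphi+\nu A$, so the coordinate $A$ of a captor is bounded above. The inequality $\dot A\ge\dot Z^2$ then bounds both coordinates. Hence (3) applies and gives $\Lambda_P(x_E,\sigma)\le\lambda_E+O(\sqrt h)$. ∎

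### C. Pursuers With Posts

We give certain pursuers a *post* $\xi\in\mathbb R$. The *nominal profile* of such a pursuer is
$$\Lambda_P^\circ(x,\sigma)=\Lambda_P(x,0)+\sigma(x-\xi)^2,$$
which results from aiming at $\xi$. Fix a small $\theta>0$, chosen after $S_\infty$. The pursuer *strays* at the first clock with $\Lambda_P(\xi,\sigma)=\Lambda_P(\xi,0)+\theta$. Up to and including that clock, (2) and the Cauchy–Schwarz inequality give
$$\Lambda_P-\Lambda_P^\circ=\delta_0+\delta_1(x-\xi),\qquad 0\le\delta_0\le\theta,\quad |\delta_1|\le2\sqrt{\sigma\theta}.\tag{5}$$
In particular, if $P$ has not strayed by a large clock, its profile is large at every fixed point other than $\xi$.

**Definition 3 (Pair).** Let $F$ have parabola $n(x)+\mu(x-\xi)^2$ with $n$ affine. Two pursuers with post $\xi$ form a *pair for $F$* if their lines meet $n$ at $\xi$, one with a larger slope than $n$ and one with a smaller slope. The pair *breaks* when a member strays at a clock at most $S_\infty$.

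**Lemma 6 (Pairs).**

1. A pair whose members aim at their post blocks $F$ at every $\sigma\le\sigma_0$.
2. Let $F$ aim at $\xi$ until the pair breaks. It can then switch to one of the sites $\xi\pm\theta^2$ so that both members are late for it.

*Proof:* At each $x$, one member has $\ell_P(x)\le n(x)$. For that member, $\Lambda_F(x,0)-\Lambda_P^\circ(x,\sigma)\ge(\mu-\sigma)(x-\xi)^2$. This proves 1.

For 2, take a member that strays. Choose the side of $\xi$ on which the other member's line is above $n$. At the breaking clock and the new site, (5) gives $\Lambda_P-\Lambda_F\ge\theta-O(\theta^2)$ for the first member. For the second it gives at least $c\theta^2-O(\theta^{5/2})$, with $c>0$. ∎

### D. Base Curves

The first base curve keeps an evader exactly on the one-pursuer barrier of a pursuer that runs to its post.

**Lemma 7 (One Pursuer).** Let $k=\pm\sqrt\kappa$, $r>0$ and $\xi=(1-k)r$. Define
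$$\rho=r(1+\sigma)^{-1/(k+1)},\qquad w_*=\xi+(k-1)\rho,\qquad x_*=\xi+k\rho,$$
$$\Lambda_*(x,\sigma)=\kappa x^2+\kappa\int_0^\sigma(x-w_*)^2 .$$
A pursuer $R$ with line $\ell_R(x)=\mu(2rx-r^2)$ and post $\xi$ satisfies
$$\Lambda_*-\Lambda_R^\circ=\mu(1+\sigma)(x-x_*)^2 .\tag{6}$$

*Proof:* The two sides agree at $\sigma=0$. With $y=x-x_*$, the derivative of the left side is $\kappa(y+\rho)^2-(y+k\rho)^2$. That of the right side is $\mu y^2+2\mu k\rho y/(k+1)$. Both equal $\mu y^2+2k(k-1)\rho y$. ∎

We next make the same curve follow a two-pursuer barrier to third order. Take $k=\sqrt\kappa$ large and $r=2/(k-1)$, so that $\xi=-2$. Then
$$w_*=-B\sigma+\tfrac12D\sigma^2+O(\sigma^3),\qquad B=\frac2{k+1},\quad D=B\,\frac{k+2}{k+1}.$$
Define $b>0$ and $\omega$ by
$$\mu b^2+2\kappa b=\kappa B,\qquad \omega=\frac{\mu b^2-\kappa Bb+\kappa(B^2+D)/3}{2\mu b^2+2\kappa b}.\tag{7}$$
Let $y_1<0<y_2$ be the roots of $y^2+2(b/\omega)y=\kappa$. For $i=1,2$, put
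$$p_i=2y_i/\omega,\qquad \xi_i=y_i-1,\qquad \ell_i(x)=\mu x^2-\mu(x+1)^2-p_i(x+1).$$
As $k\to\infty$,
$$kb\to1,\qquad \omega\to\tfrac13,\qquad y_i=(-1)^ik+O(1/k),\qquad p_i/k\to6(-1)^i.\tag{8}$$

**Lemma 8 (Two Pursuers).** Let $L_i$ have line $\ell_i$ and post $\xi_i$. Their nominal profiles cross at $x_L(\sigma)=-1-b\sigma/(1+\omega\sigma)$. At that point, $\Lambda_*-\Lambda_{L_i}^\circ=O(\sigma^4)$.

*Proof:* With $y=x+1$, the difference $\Lambda_*-\Lambda^\circ_{L_i}$ equals
$$\big[p_iy+2\sigma yy_i-\sigma y_i^2\big]+\mu(1+\sigma)y^2-2\kappa y\int_0^\sigma(1+w_*)+\kappa\int_0^\sigma(1+w_*)^2 .$$
At $x=x_L$, the bracket equals $-\sigma(y_i^2+2by_i/\omega)=-\kappa\sigma$ for both $i$. The whole expression is then
$$(\mu b^2+2\kappa b-\kappa B)\sigma^2+\Big[\mu b^2(1-2\omega)-\kappa b(2\omega+B)+\frac{\kappa(B^2+D)}3\Big]\sigma^3+O(\sigma^4).$$
Both coefficients vanish by (7). ∎

Finally, let $\bar\Lambda$ be any evader profile with aim $\bar w$ and no waste. By (2), every evader's profile can be written as
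$$\Lambda_E=\bar\Lambda+\kappa(a-2xz),\qquad z'=w-\bar w,\qquad a'\ge2\bar wz'+z'^2,\tag{9}$$
with equality when $E$ has no waste.

## IV. Two Pursuers Versus Two Evaders

**Theorem 1 (No Algebraic Barrier).** Suppose that Assumptions 1 and 2 hold and $N_p=N_e=2$. Then the game has no semialgebraic description. In particular, no nonzero polynomial vanishes on $\mathcal B$.

*Proof:* Choose $\sqrt\kappa$ irrational. Apply Lemma 7 with $k=-\sqrt\kappa$ and $r=1$, so that $\xi=1+\sqrt\kappa$ and $w_*'<0$. For small $s>0$, put $\hat w=w_*(s)$ and define the affine function
$$\ell^s(x)=\Lambda_*(x,s)-x^2-(\mu+\kappa s)(x-\hat w)^2 .$$
Note that $\ell^0=0$.

The pursuers are $R$ and a pursuer $Q$ with line $\ell^s+\chi$ and post $\hat w$, where $\chi\ne0$ is small. Thus
$$\Lambda_*(x,s)-\Lambda_Q^\circ(x,s)=\mu(1+s)(x-\hat w)^2-\chi .\tag{10}$$
The evaders $E$ and $F$ have parabolas $\mu x^2-\kappa\varepsilon$ and $\ell_R+\mu(x-\xi)^2$.

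*The evaders win if $\chi>0$.* Let $F$ aim at $\xi$ and let $E$ aim at $w_*(\min\{\sigma,s\})$. Put $\hat x=x_*(\min\{\sigma,s\})$. By (6) and the identity $\kappa(x_*-w_*)^2=(x_*-\xi)^2$, we have $\Lambda_E-\Lambda_R^\circ=-\kappa\varepsilon$ at $\hat x$ at every clock.

If $R$ strays by $S_\infty$, then $E$ switches to the current $\hat x$ as its site. By (5), $R$ is late for both evaders, and $Q$ captures at most one. Otherwise the site of $E$ is $\hat w$. Then $R$ is late for $E$ if $S_\infty$ is large, and $Q$ is late for $E$ by (10). Lemma 5 gives the claim.

*The pursuers win if $\chi<0$ and $\varepsilon$ is small.* Let both aim at their posts. Then $R$ blocks $F$ throughout $[0,s]$, with $\tilde\sigma=0$. So does $Q$, because the parabola of $F$ has minimum $2\mu\sqrt\kappa>0$ while $s$ and $\chi$ are small. By Lemma 4, it suffices that one of them blocks $E$ by clock $s$.

Use (9) with $\bar\Lambda=\Lambda_*$. Put $q=a-2w_*z$ and $C=\kappa/(\mu(1+\sigma))$. By (6),
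$$\min_x(\Lambda_E-\Lambda_R^\circ)=\kappa(q-2\rho z-Cz^2).$$
This is negative initially. Up to its first zero,
$$q'\ge z'^2-2w_*'z\ge z'^2+\beta(q-Cz^2),\qquad \beta=-w_*'/\rho>0 .$$
For small $s$, the integrating factor $\exp(-\int_0^\sigma\beta)$ lies in $[1/2,1]$. Using $q(0)=-\varepsilon$ and $z^2\le\sigma\int_0^\sigma z'^2$, we obtain
$$q\ge-2\varepsilon+\tfrac14\int_0^\sigma z'^2\ge-2\varepsilon+2Cz^2 .$$
Together with $q\le2\rho z+Cz^2$, this bounds $z$ and $a$. So $R$ blocks $E$ if the first zero occurs in $[0,s]$. If it does not, (10) gives at clock $s$
$$\min_x(\Lambda_E-\Lambda_Q^\circ)=\kappa(q-Cz^2)+|\chi|\ge|\chi|-2\kappa\varepsilon>0,$$
and $Q$ blocks $E$.

*The threshold is not semialgebraic.* Differentiation gives
$$\partial_s\ell^s=2(\mu+\kappa s)\,w_*'(s)\,(x-\hat w).$$
The slope $u$ of $\ell^s$ is therefore strictly monotone in $s$. Writing $\ell^s(x)=ux-\Phi(u)$, we find
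$$\frac{d\Phi}{du}=w_*(s),\qquad \frac{d^2\Phi}{du^2}=\frac1{2(\mu+\kappa s)} .$$
If $\Phi$ were semialgebraic on an interval, then $w_*(s)$ would be semialgebraic on an interval, and so would $(1+s)^{1/(\sqrt\kappa-1)}$. This is impossible, since the exponent is irrational.

Apply Lemma 1, giving $Q$ the line $ux-T$, on a small rectangle about a piece of the graph of $\Phi$. ∎

**Remark 1.** Two evaders are necessary for this result, by [3]. If each pursuer captures at most once, two pursuers are necessary as well.

## V. Nine Pursuers Versus Six Evaders

The threshold in Theorem 1 still has an elementary parametrization. We now realize the threshold (1), which has none.

### A. A Relay Problem

Two workers share a duty, and at least one must be on duty at every moment. Each has a reserve that decreases at unit rate and must be nonnegative while on duty. A completed rest of length $d$ adds $d^3$ to the reserve. A *gap* of a closed set is a bounded component of its complement.

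**Lemma 9 (Relay).** The function $\Theta$ in (1) is finite, continuous and convex on $[0,\sqrt2)$. Its points of nondifferentiability in $(1,\sqrt2)$ form an infinite discrete set.

Moreover, let closed sets $I_1,I_2$ both contain $0$ and have union $[0,T]$. Suppose that $u_1+u_2<\sqrt2$ and that for $j=1,2$ and all $t\in I_j$,
$$\beta_j(t):=u_j-t+\sum_{\text{gaps }G\subset[0,t]\text{ of }I_j}|G|^3\ge0 .\tag{11}$$
Then $T\le\Theta(u_1+u_2)$.

*Proof:* Each iterate $f^n$ is convex and nondecreasing. On compact subsets of $[0,\sqrt2)$, the iterates decrease geometrically until they reach $[0,1]$, and then vanish. So the sum (1) is locally finite. It has a corner exactly where some $f^n(u)=1$, since corners of convex summands cannot cancel. As $f$ maps $[1,\sqrt2]$ increasingly onto $[0,\sqrt2]$, these points form a sequence increasing to $\sqrt2$.

For the second statement, put $I=I_1\cap I_2$. By connectedness, each gap of $I$ lies in one $I_j$ and is a gap of the other. Conversely, each gap of $I_j$ is a gap of $I$. For $t\in I$, the total reserve is therefore
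$$s(t)=\beta_1(t)+\beta_2(t)=u_1+u_2-2t+\sum_{\text{gaps }G\subset[0,t]\text{ of }I}|G|^3 .$$
A gap $(t,t+d)$ of $I$ satisfies $d\le s(t)$, because the worker on duty has no rest in it.

We claim that both $s(t)$ and $t+\Theta(s(t))$ are nonincreasing on $I$. On a stretch with no gap longer than one, $s(t)+t$ is nonincreasing. Since $\Theta(s)-s$ is nondecreasing, the claim holds there.

There are finitely many longer gaps. Across one of length $d$, the total changes from $s<\sqrt2$ to $s+d^3-2d\le s$. The function
$$d\mapsto d+\Theta(\max\{s+d^3-2d,0\})$$
is convex on $[0,s]$ and equals $\Theta(s)$ at both ends. This proves the claim.

Finally, one worker is on duty throughout $[t_*,T]$, where $t_*=\max I$. Thus $T\le t_*+s(t_*)\le t_*+\Theta(s(t_*))\le\Theta(u_1+u_2)$. ∎

### B. Initial Deployment

Use the data of Lemma 8, with $\ell_R$ and $\Lambda_*$ from Lemma 7. The constants are chosen in this order: $k$ large, $\gamma>0$ small, the parameters $u\in(1,\sqrt2)$ and $T>0$, then $\varepsilon$ small, two large clocks $S<S_\infty$, then $\theta$, and finally $h$. Constants in $O(\varepsilon^m)$ may depend on $k,\gamma,u,T$. Put
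$$g=\frac{B^2}{12},\qquad \xi_0=-2+\frac{kg(1+r)}{2r}\,\varepsilon^2 .$$

Eight pursuers form four pairs.

| Pair | First member and line | Second member and line | Post |
|---|---|---|---|
| 0 | $R_1:\ \ell_R+\varepsilon^4(x-\xi_0)$ | $R_2:\ \ell_R-\varepsilon^4(x-\xi_0)$ | $\xi_0$ |
| 1 | $L_1:\ \ell_1$ | $G_1:\ \ell_1-\gamma(x-\xi_1)$ | $\xi_1$ |
| 2 | $L_2:\ \ell_2$ | $G_2:\ \ell_2-\gamma^2(x-\xi_2)$ | $\xi_2$ |
| 3 | $U_1:\ \ell_R-4\varepsilon^4(x+1)$ | $U_2:\ \ell_2-\gamma(x+\frac34)$ | $\xi_3$ |

Here $\xi_3$ is the crossing point of the lines of $U_1$ and $U_2$. The ninth pursuer $Q$ has line $\ell_R-\varepsilon TH^2$, where $H=(\xi_3-\xi_0)/2$.

For $j=0,1,2$, let $n_j$ be the mean of the lines of pair $j$. Let $n_3=\ell_{U_1}-\varepsilon^4(x-\xi_3)$. The six evaders have the parabolas
$$F_j:\ n_j+\mu(x-\xi_j)^2\quad(0\le j\le3),\qquad E_i:\ \mu x^2-\kappa g\varepsilon^3(u_i+\sqrt\varepsilon)\quad(i=1,2),$$
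where $(u_1,u_2)=(u,0)$. Pair $j$ is a pair for $F_j$. The state is semialgebraic in $(u,T,\varepsilon,h)$.

The pursuers will choose between two assignments.

| Assignment | $F_0$ | $F_1$ | $F_2$ | $F_3$ | $E_1$ and $E_2$ |
|---|---|---|---|---|---|
| L | pair 0 | $U_1$ | $U_2$ | $Q$ | $\{L_1,L_2\}$ and $\{G_1,G_2\}$, in either order |
| R | $Q$ | pair 1 | pair 2 | pair 3 | $R_1$ and $R_2$, respectively |

Pursuer $Q$ can keep both options open until about clock $\varepsilon T$. Until then, $E_1$ and $E_2$ must defeat both assignments. We will see that this is the relay problem.

**Lemma 10 (Coverage).**

1. Apart from pair $j$, every pursuer's line is strictly above $n_j$ at $\xi_j$, except possibly those of $Q$ for $j=0,3$; of $R_1,R_2,Q,U_1$ for $j=1$; and of $U_2$ for $j=2$.
2. If the paired pursuers aim at their posts and $\sigma=O(\varepsilon)$, then $U_1$ blocks $F_1$, $U_2$ blocks $F_2$, and $\{G_1,G_2\}$ blocks each $E_i$.
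3. Let $x_o=-1-p_1/(2\mu)$. The lines of $G_2,U_2$ at $x=-1$, and those of $L_1,G_1$ at $x=x_o$, exceed $\mu x^2$ by positive constants independent of $\varepsilon$. Also $k|x_o-r|<x_o-\xi_1$.

*Proof:* Put $\Delta=1+r$ and $m_i=p_i+2\mu\Delta$. Then
$$\ell_i-\ell_R=\mu\Delta^2-m_i(x+1),\qquad 0<m_1<2\mu\Delta<m_2 .$$
So $\ell_R<\ell_1<\ell_2$ for $x<-1$, and $\ell_2<\ell_1$ for $x>-1$. By (8), $\ell_2$ falls below $\ell_R$ at a point that tends to $-1/2$ as $k\to\infty$. Hence $-0.55<\xi_3<-0.45$.

These orderings settle part 1, except for comparisons between perturbations of the same line. At $\xi_0$, the line of $U_1$ is above $\ell_R$. At $\xi_3$, the line of $U_2$ is below $\ell_2$, which is below the line of $G_2$. Also at $\xi_3$, the line of $U_1$ is below $\ell_R-1.8\varepsilon^4$, whereas those of $R_1,R_2$ are above $\ell_R-1.6\varepsilon^4$.

For part 2, take $\tilde\sigma=0$ in (4). It suffices to find positive minima at $\varepsilon=\sigma=0$.

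- For $U_1$ and $F_1$, the minimum of the difference is $\mu\Delta^2-m_1y_1-m_1^2/(4\mu)+O(\gamma)>0$.
- For $U_2$ and $F_2$, it is $\gamma(\xi_2+3/4)+O(\gamma^2)>0$.
- For $G_1,G_2$, take convex weights $\vartheta_i$ with $\sum\vartheta_ip_i=0$. The weighted mean of the two differences is $\mu(x+1)^2+\vartheta_1\gamma(x-\xi_1)+\vartheta_2\gamma^2(x-\xi_2)$. Its minimum is $\vartheta_1\gamma|y_1|+O(\gamma^2)>0$.

In part 3, the excesses are $\gamma^2y_2$, $\gamma/4$, $p_1^2/(4\mu)$ and $p_1^2/(4\mu)-O(\gamma)$. By (8), $x_o=-1+(3+o(1))/k$. Thus $k|x_o-r|=k-1+o(1)$, while $x_o-\xi_1=k+o(1)$. ∎

For $E\in\{E_1,E_2\}$, use (9) with $\bar\Lambda(x,0)=\kappa x^2$ and $\bar w=w_*+g\varepsilon^2/2$. Define $J=a+g\varepsilon^2\sigma$ and the margins
$$M_i=\frac1\kappa\min_x(\Lambda_E-\Lambda^\circ_{R_i}),\qquad M_L=\frac1\kappa\min_x\max_{i=1,2}(\Lambda_E-\Lambda_{L_i}^\circ).$$

**Lemma 11 (Margins).** For $\sigma=O(\varepsilon)$ and $|z|$ below a small constant,
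$$\begin{aligned}M_i&=J-2\big(r+O(\varepsilon+|z|)\big)z+O(\varepsilon^4),\\ M_L&=J+2\big(1+O(\varepsilon)\big)z+O(\varepsilon^4).\end{aligned}\tag{12}$$
The minima are attained at $r+O(\varepsilon+|z|)$ and at $x_L(\sigma)$, respectively.

*Proof:* Up to affine functions with coefficients $O(\varepsilon^4)$,
$$\bar\Lambda-\Lambda_*=-\kappa g\varepsilon^2\sigma x,\qquad \Lambda_R^\circ-\Lambda_{R_i}^\circ=2\sigma(\xi_0+2)(x+2).$$
The sum of the right sides has slope $O(\varepsilon^3)$. Since $r+2=kr$, its value at $x=r$ is $\kappa g\varepsilon^2\sigma$. Add this sum and $\kappa(a-2xz)$ to (6) and minimize, using $x_*=r+O(\varepsilon)$. This gives the first formula.

The two convex functions $\Lambda_E-\Lambda_{L_i}^\circ$ cross at $x_L=-1+O(\varepsilon)$, with slopes close to $p_1<0$ and $p_2>0$. Their maximum is therefore smallest there. Lemma 8 gives the second formula. ∎

### C. Strategy of the Pursuit Team

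**Lemma 12 (Pursuit Winning).** If $T>\Theta(u)$, the pursuers can capture all six evaders, with each pursuer capturing at most one.

*Proof:* Fix $T_1\in(\Theta(u),T)$. The paired pursuers aim at their posts, and $Q$ aims at $(\xi_0+\xi_3)/2$. For $j=0,3$ and $\sigma\le\varepsilon T_1$,
$$\min_x\big[\Lambda_{F_j}(x,0)-\Lambda_Q(x,\sigma)\big]=H^2\Big(\varepsilon T-\frac{\mu\sigma}{\mu-\sigma}\Big)+O(\varepsilon^4)>0 .$$
So $Q$ blocks each of $F_0,F_3$ during this period.

The team stops at the first clock at which one of two events occurs. If $M_L\ge0$ for one of $E_1,E_2$, it adopts assignment L, with $\{L_1,L_2\}$ against that evader. If $M_i\ge0$ for $E_i$ for both $i$, it adopts assignment R.

Since $\bar w=O(\varepsilon)$, (9) gives
$$a\ge\tfrac12\int_0^\sigma z'^2-O(\varepsilon^3)\ge\frac{z^2}{2\sigma}-O(\varepsilon^3).\tag{13}$$
Up to the stop, $M_L\le0$, so $a\le3|z|+O(\varepsilon^4)$ as long as (12) is valid. Hence $z,a=O(\varepsilon)$, and (12) remains valid by continuity. If the stop occurs by clock $\varepsilon T_1$, Lemmas 4, 6 and 10 show that the chosen assignment captures everyone.

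Suppose that it does not. Let $I_i$ be the set of $t\in[0,T_1]$ such that $E_i$ has $M_i\le0$ at clock $\varepsilon t$. These sets are closed, contain $0$, and cover $[0,T_1]$.

Fix $t\in I_i$ and $\sigma=\varepsilon t$. Both margins in (12) are nonpositive for $E_i$, so
$$J\le-r|z|+O(\varepsilon^4).\tag{14}$$
With (13), this gives $|z(\sigma)|\le C\varepsilon^3$ and $\int_0^\sigma z'^2=O(\varepsilon^3)$, uniformly in $t\in I_i$. In particular, $z=O(\varepsilon^2)$ on $[0,\sigma]$. Integrate (9) by parts and use $\bar w'=-B+O(\varepsilon)$:
$$a(\sigma)\ge a(0)+\int_0^\sigma(z'^2+2Bz)-O(\varepsilon^4).$$

Replace $z$ in the integral by $\tilde z=\min\{z+C\varepsilon^3,0\}$. This increases the integral by at most $O(\varepsilon^4)$, and $\tilde z$ vanishes on $\varepsilon I_i$. For a function that vanishes at $\sigma_1$ and $\sigma_2$,
$$\int_{\sigma_1}^{\sigma_2}(\tilde z'^2+2B\tilde z)\ge-g(\sigma_2-\sigma_1)^3 .\tag{15}$$
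Indeed, this convex functional is minimized by $-\frac B2(\sigma-\sigma_1)(\sigma_2-\sigma)$, which gives equality.

Sum (15) over the gaps and use (14) and $a(0)=-g\varepsilon^3(u_i+\sqrt\varepsilon)$. This yields (11) with $u_i+2\sqrt\varepsilon$ in place of $u_i$. Lemma 9 gives $T_1\le\Theta(u+4\sqrt\varepsilon)$, which is false for small $\varepsilon$. ∎

### D. Strategy of the Evasion Team

**Lemma 13 (Evasion Winning).** If $T<\Theta(u)$, the evaders can bring at least one member to the target, even if pursuers may capture repeatedly.

*Proof:* Each $F_j$ follows the rule in part 2 of Lemma 6. We describe the play of $E_1$ and $E_2$.

*Step 1: The relay.* Divide $[0,\varepsilon\Theta(u)]$ into consecutive shifts of lengths $\varepsilon d_n$, where $d_n=f^n(u)$ runs over the positive terms of (1), starting with $d_0=u$. The *worker* is $E_1$ in even shifts and $E_2$ in odd shifts, and it keeps $z=0$. During a shift $[\sigma_1,\sigma_2]$, the other evader rests along
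$$z=-\tfrac B2(\sigma-\sigma_1)(\sigma_2-\sigma).$$
In the last shift, replace $\sigma_2$ in this formula by $\sigma_2+\varepsilon$.

While working, $J'=g\varepsilon^2$. By the equality case of (15), a completed rest of length $\varepsilon d$ changes $J$ by $g\varepsilon^3(d-d^3)+O(\varepsilon^4)$. By induction, shift $n$ begins with
$$J=-g\varepsilon^3(d_n+\sqrt\varepsilon)+O(\varepsilon^4)$$
for the worker, and with $J=-g\varepsilon^{7/2}+O(\varepsilon^4)$ for the other evader. Hence $J\le-g\varepsilon^{7/2}+O(\varepsilon^4)$ whenever $z=0$.

During a rest, let $\delta$ be the clock distance to the nearest zero of $z$ within the shift. Then $J$ differs from its value there by $O(\varepsilon^2\delta)$, whereas $z\le-c\varepsilon\delta$ with $c>0$. So (12) gives, throughout the relay,
$$M_L\le-\tfrac g2\varepsilon^{7/2}\ \text{ for both evaders},\qquad M_1,M_2\le-\tfrac g2\varepsilon^{7/2}\ \text{ for the worker}.\tag{16}$$

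*Step 2: The deadline of $Q$.* For $j=0,3$, the quantity $\Lambda_Q(\xi_j,\sigma)-\Lambda_{F_j}(\xi_j,0)$ starts at $-\varepsilon TH^2+O(\varepsilon^4)$. By (2), the sum of the two grows at rate at least $2H^2$. So one of them first reaches $\varepsilon^2$ at a clock $\sigma_Q<\varepsilon\Theta(u)$. Say that $Q$ *loses* the corresponding $F_j$. The profile of $Q$ has bounded coefficients at $\sigma_Q$. Thus $Q$ is late for that evader, even if its site moves by $\theta^2$.

*Step 3: The choice of sites.* Run the relay until the clock $\sigma_e$ at which a pair first breaks or $\sigma_Q$ is reached. Call $x_L(\sigma_e)$ and $x_L(\sigma_e)+\varepsilon^4$ the *L-sites*.

If pair 0 breaks at $\sigma_e$, start Plan R immediately. Otherwise aim at the L-sites during $[\sigma_e,\sigma_Q]$. Then start Plan L if $Q$ loses $F_0$, and Plan R if it does not.

*Plan L* keeps the L-sites. By (5) and (16), $L_1$ and $L_2$ are late for both evaders. By part 3 of Lemma 10, so are $G_2$ and $U_2$.

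*Plan R* uses the first applicable rule below.

- If pair 2 or pair 3 is already broken, use the L-sites.
- If pair 1 is already broken, use the sites $x_o$ and $x_o+\varepsilon$.
- Otherwise the plan starts at $\sigma_e$. By (5) and (16), the worker has a site $\hat x=r+O(\varepsilon)$ for which both $R_1$ and $R_2$ are late, since their lines differ by $O(\varepsilon^4)$. The worker aims at $\hat x$, and the other evader aims at $\hat x+\varepsilon$. If pair 1 breaks by clock $S$, they switch to $x_o$ and $x_o+\varepsilon$.

Whenever the sites are $x_o$ and $x_o+\varepsilon$, both $L_1$ and $G_1$ are late for both evaders. Indeed, part 3 of Lemma 10 gives a fixed initial margin, of which only $O(\varepsilon)$ is lost before Plan R. By the last inequality of that lemma, the nominal profiles of $L_1,G_1$ then grow faster at these sites than those of the evaders. The error (5) is negligible.

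Choose $S$ so large that, if pair 1 is unbroken at $S$, its members are late for the sites $\hat x$ and $\hat x+\varepsilon$.

In every case, the six sites are pairwise separated. Each post is separated from all sites except that of its own $F_j$. The six values $\lambda_E$ have a bound independent of $S_\infty$, provided $\theta$ is small. So we can choose $S_\infty$ such that the members of a pair $j$ that never breaks are late for all evaders other than $F_j$.

*Step 4: Counting.* Suppose that all six evaders are captured. Say that $F_j$ *occupies* both members of pair $j$ if that pair never breaks, and occupies its captor otherwise. Each $E_i$ occupies its captor. By Lemma 5 and the choice of $S_\infty$, no pursuer is occupied twice. If pair $j$ breaks, Lemmas 5 and 6 show that the captor of $F_j$ is one of the exceptions in part 1 of Lemma 10.

In Plan L, $Q$ is late for $F_0$, so $F_0$ occupies $R_1$ and $R_2$. Each of $F_1,F_3,E_1,E_2$ must then occupy one of the three pursuers $Q,U_1,G_1$. This is impossible.

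In Plan R, either pair 0 is broken and $F_0$ occupies $Q$, or $Q$ is late for $F_3$. In both cases $F_3$ occupies $U_1$ and $U_2$. Consequently $F_2$ occupies $L_2$ and $G_2$. So pairs 2 and 3 never break, and two cases remain.

- The sites are $x_o$ and $x_o+\varepsilon$. Then pair 1 is broken, and each of $F_0,F_1,E_1,E_2$ occupies one of $R_1,R_2,Q$. This is impossible.
- The sites are $\hat x$ and $\hat x+\varepsilon$. Then only $Q$ can capture the worker, so $F_0$ occupies $R_1$ and $R_2$. Nobody is left to capture the other evader. ∎

### E. The Barrier

**Theorem 2 (No O-Minimal Barrier).** Suppose that Assumptions 1 and 2 hold, $N_p=9$ and $N_e=6$. Then the game has no $\mathcal S$-description for any o-minimal structure $\mathcal S$ on the real field.

*Proof:* Lemmas 12 and 13 verify the hypothesis on the family in Lemma 1, with $I=(1,\sqrt2)$, $I'=(0,\infty)$ and $\Phi=\Theta$. If $\Theta$ were definable, its set of points of nondifferentiability would be definable. By Lemma 9 that set is infinite and discrete, which contradicts o-minimality. ∎

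**Remark 2.** The 0-1 program of [3] decides whether a fixed assignment captures all evaders by finitely many semialgebraic tests. One could refine it by adding finitely many capture orders, switching times or closed-form subgame solutions, and by optimizing over their parameters. As long as the ingredients are definable in one o-minimal structure, so is the refined test. By Theorem 2, it misclassifies an open set of states for nine pursuers and six evaders.

## VI. Numerical Illustration

The corners of $\Theta$ are given by $\bar u_0=1$ and $\bar u_{n+1}^3-\bar u_{n+1}=\bar u_n$. At these points, $\Theta(\bar u_n)=\bar u_0+\dots+\bar u_n$.

| $n$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\bar u_n$ | 1 | 1.3247 | 1.3960 | 1.4106 |
| $\Theta(\bar u_n)$ | 1 | 2.3247 | 3.7208 | 5.1313 |

On $(\bar u_{n-1},\bar u_n)$, the relay has $n+1$ shifts and $\Theta$ is a polynomial of degree $3^n$. The first two pieces are $u^3$ and $u+(u^3-u)^3$.

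## VII. Conclusions and Future Work

### A. Conclusions

The one-evader barriers of [3] cannot be extended to all team sizes within any o-minimal class of formulas. For the objective of capturing all evaders, algebraic descriptions fail with two players on each side. All o-minimal descriptions fail with nine pursuers and six evaders. Both constructions fit in an arbitrarily small neighborhood of an interior point of the target line, so the shape of the domain plays no role.

### B. Future Work

We do not know the smallest teams for which Theorem 2 holds, or whether the two-against-two barrier is definable in some o-minimal structure. We also leave open whether one pursuer that captures two evaders in succession has an algebraic barrier. Finally, it would be interesting to know whether membership in $\mathcal W$ is decidable for rational data.
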